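# The size of conic quadratic robust counterparts of uncertain linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-Tal and Nemirovski showed that a linear program with $m$ uncertain rows, each perturbed within an intersection of $k$ ellipsoids, has a robust counterpart with $mk$ Lorentz cones. We ask how many of these cones an exact description of the robust feasible set can do without, when additional variables and linear constraints are free. In the worst case the answer is none. For all $m\ge1$ and $k\ge2$ we give a program in 12 variables, with an intersection of $k$ ellipsoidal cylinders as its uncertainty set, for which neither the number of cones nor their total dimension can be reduced. In a larger fixed dimension, order $mk$ cones are needed even if arbitrary semialgebraic cones of a prescribed bounded dimension are allowed. We also treat rows with separate slack variables and generic ellipsoids in $\mathbb R^d$ that can all be active at once. For $1\ll k\ll d$, the best possible saving in three-dimensional cones is then asymptotically a factor of two.

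*Keywords:* Robust optimization; Ellipsoidal uncertainty; Conic quadratic programming; Extended formulations; Lower bounds

## 1. Introduction

Consider the robust counterpart

$$\min\{c^{\mathrm T}x\mid x\in G\},\qquad G=\{x\in\mathbb R^n\mid a_i(\zeta)^{\mathrm T}x\le b_i(\zeta)\ \ \forall\zeta\in Z_i,\ i=1,\dots,m\}\tag{1}$$

of a linear program whose rows depend affinely on a perturbation $\zeta$. Let every $Z_i$ be a bounded intersection of $k$ ellipsoids $\{\zeta\mid\|Q\zeta-z\|\le1\}$ with a common interior point, the matrices $Q$ being of rank $r$. As in [4], cylinders count as ellipsoids.

The main theorem of Ben-Tal and Nemirovski [4, Theorem 3.1] states that $G$ is then a projection of the feasible set of a conic quadratic program. Their proof dualizes the rows one at a time and spends one Lorentz cone of dimension $r+1$ on each pair consisting of a row and an ellipsoid. We call the result the *standard reformulation*.

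If the rows have a common uncertainty set and the dimensions are fixed, the input has size $O(m+k)$, whereas the standard reformulation has $mk$ cones. There are reasons to hope for less. In the polyhedral case, every $k$-gon is a projection of a polytope with $o(k)$ facets [16]. Even constraints on disjoint sets of variables can share inequalities, as Shitov and Liu recently found (see [13]). Moreover, a single Lorentz cone can describe arbitrarily many curved pieces of a boundary (Section 2.1).

The lower bounds known to us do not settle the matter. Counting arguments [2,11] give about the square root of the number of data, and algebraic degree gives logarithmic bounds [10]. Additivity for block-diagonal slack matrices [8] requires the dimension to grow with the number of blocks. The exponential bounds of [9] concern polytopes, so they disappear when linear constraints are free. Closest to our work is Fawzi's theorem [7] that the $3\times3$ semidefinite cone has no conic quadratic representation, together with its extensions [1,14]. Like these papers, we use the fact that the nonzero proper faces of a Lorentz cone are rays. Here a representation does exist, and we determine its minimal size.

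Our method is to differentiate the factorization of Yannakakis [18] and Gouveia, Parrilo and Thomas [12] at a configuration where all rows and all ellipsoids are active. The passage to a generic smooth point follows Scheiderer [15].

Section 2 defines the size of a representation and prepares the factorization. Section 3 gives programs for which the standard reformulation is exactly optimal, and extends the lower bound to other cones. Section 4 deals with generic nondegenerate ellipsoids. All our bounds concern exact representations of $G$. They do not apply to approximations, which need no nonlinear cones at all [5].

## 2. Conic representations of a robust counterpart

### 2.1. Measures of size

A *representation* of $G$ is an identity

$$G=\{x\mid \exists y:\ (x,y)\in P,\ \ L_t(x,y)\in K_t,\ t=1,\dots,N\},\tag{2}$$

where $P$ is a polyhedron, the maps $L_t$ are affine, and $K_t$ is a closed pointed convex semialgebraic cone of dimension $\kappa_t\ge3$. There is no restriction on $P$, on the dimension of $y$, or on the real coefficients. The representation is *conic quadratic* if every $K_t$ is a Lorentz cone $\{(\nu,\mu)\in\mathbb R\times\mathbb R^{\kappa_t-1}\mid\|\mu\|\le\nu\}$.

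Besides the number of cones $N$, we use the *weight*

$$W=\sum_{t=1}^N(\kappa_t-2).$$

The total dimension of the cones is $W+2N$. A Lorentz cone of dimension $\kappa$ splits into $\kappa-2$ three-dimensional ones [5]. The least weight of a conic quadratic representation is therefore the least number of three-dimensional Lorentz cones that can represent $G$. The standard reformulation has

$$N=mk,\qquad W=mk(r-1).\tag{3}$$

These values can be far from optimal. An intersection of $k$ balls with centers $z_l$ and radii $R_l$ is described by

$$\|\zeta\|^2\le y,\qquad y-2z_l^{\mathrm T}\zeta+\|z_l\|^2\le R_l^2,\quad l=1,\dots,k.$$

Dualizing this description gives one cone per row. Similarly, rows $a_i^{\mathrm T}x+\|Rx\|\le b_i$ with a common matrix $R$ need only one cone between them. Two questions arise.

(A) Can (3) always be improved when $m$ and $k$ are large compared with the number of variables?

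(B) By how much can (3) be improved when the ellipsoids have no special structure?

### 2.2. Factorization of slacks

We first normalize (2), assuming $G\ne\emptyset$. Take a relative interior point of the set of feasible pairs $(x,y)$. Replace each $K_t$ by the face whose relative interior contains the value of $L_t$ at this point. This face contains all feasible values of $L_t$. We regard it as a cone in its linear span, and add the linear equations that confine $L_t$ to this span.

Faces of dimension at most two are polyhedral and are absorbed into $P$. Linear inequalities that are tight at all feasible pairs are treated as equations. The remaining ones, together with $1\ge0$, are listed as further factors $K_t=\mathbb R_+$, which do not count towards $N$ or $W$.

These operations increase neither $N$, nor $W$, nor any $\kappa_t$, and a conic quadratic representation stays conic quadratic. The new system is strictly feasible, and all cones $K_t$ and their duals $K_t^*$ are pointed. From now on representations are normalized in this way.

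The following is a semialgebraic form of the factorization theorem of [12].

**Proposition 2.1.** *Let points $x(\omega)\in G$, and affine functions $f_\tau$ nonnegative on $G$, depend semialgebraically on parameters $\omega,\tau$ from smooth semialgebraic manifolds. Then there are maps $a_t(\omega)\in K_t$ and $b_t(\tau)\in K_t^*$ such that*

$$f_\tau(x(\omega))=\sum_t\langle b_t(\tau),a_t(\omega)\rangle\qquad\forall\omega,\tau.\tag{4}$$

*On dense open subsets of the manifolds, each of these maps is $C^2$ and is locally either identically zero or nowhere zero.*

**Proof.** Choose $y(\omega)$ with $(x(\omega),y(\omega))$ feasible, and put $a_t(\omega)=L_t(x(\omega),y(\omega))$. By strict feasibility and conic duality, there are $b_t(\tau)\in K_t^*$ with $f_\tau(x)=\sum_t\langle b_t(\tau),L_t(x,y)\rangle$ for all feasible $(x,y)$. The factor $1\ge0$ absorbs the constant term.

Both choices are subject to semialgebraic conditions, so they can be made semialgebraically. The last assertion holds for any finite family of semialgebraic maps, by stratification [6]. □

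Every term in (4) is nonnegative, so all terms vanish when the slack does. For a Lorentz cone, which is self-dual, we shall use the following fact: if $a,b$ are nonzero elements of the cone and $\langle b,a\rangle=0$, then

$$a=\alpha(1,e),\qquad b=\beta(1,-e),\qquad \alpha,\beta>0,\quad\|e\|=1.\tag{5}$$

## 3. The worst case of ellipsoidal uncertainty

### 3.1. The construction

Fix integers $r>p\ge2$, $m\ge1$ and $k\ge p$. Take two families of unit vectors $v_1,\dots,v_m$ and $w_1,\dots,w_k$ in $\mathbb R^p$ such that, within each family, any $p$ or fewer vectors are linearly independent. The perturbation is an $r\times p$ matrix from the set

$$Z=\{\zeta\in\mathbb R^{r\times p}\mid\|\zeta w_l\|\le1,\ l=1,\dots,k\}.$$

This is a bounded intersection of $k$ ellipsoidal cylinders of rank $r$, and the origin is interior to all of them.

The design vector $x=(X_1,\dots,X_p)$ consists of $p$ matrices of size $r\times p$, so that $n=p^2r$. Writing $v_{ij}$ for the coordinates of $v_i$ and using the Frobenius inner product, we put

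$$G=\Big\{x\ \Big|\ \Big\langle\zeta,\sum_{j=1}^pv_{ij}X_j\Big\rangle\le1\quad\forall\zeta\in Z,\ i=1,\dots,m\Big\}.\tag{6}$$

The corresponding set of constraint matrices satisfies conditions A–C of [4, Section 3.1]. The standard reformulation is

$$\sum_jv_{ij}X_j=\sum_l\mu_{il}w_l^{\mathrm T},\qquad\sum_l\nu_{il}\le1,\qquad\|\mu_{il}\|\le\nu_{il},\qquad\mu_{il}\in\mathbb R^r.\tag{7}$$

**Theorem 3.1.** *Let $p=2$ and $r\ge3$. Every conic quadratic representation of* (6) *has*

$$N\ge mk,\qquad W\ge mk(r-1).$$

*Thus* (7) *minimizes the number of cones, the weight and the total dimension of the cones simultaneously.*

For $r=3$ there are 12 variables and 6 uncertain parameters, whatever $m$ and $k$ are. The data can be rational, for example $v_j=w_j=(1-j^2,\,2j)/(1+j^2)$. So the answer to (A) is negative.

Increasing $p$ gives a bound that holds for other cones as well.

**Theorem 3.2.** *Let $r>p^2$. Every representation* (2) *of* (6) *by semialgebraic cones of dimensions $\kappa_t\le p+1$ has*

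$$W\ge mk(r-p^2),\qquad\text{and hence}\qquad N\ge\frac{mk(r-p^2)}{p-1}.$$

For instance, no fixed order of linear matrix inequalities removes the product $mk$ in general.

### 3.2. A configuration at which everything is active

Let $M=\{g\in\mathbb R^{r\times p}\mid g^{\mathrm T}g=I\}$ be the manifold of isometric embeddings of $\mathbb R^p$ in $\mathbb R^r$. Note that $M\subset Z$.

For $g\in M$ and $l\le k$, let $x(l,g)$ be the point whose matrix $X_j$ is the $j$th column of $g$ times $w_l^{\mathrm T}$. At this point the left-hand side of row $i$ in (6) equals $(gv_i)^{\mathrm T}\zeta w_l$, which is at most 1 on $Z$. Hence $x(l,g)\in G$.

Apply Proposition 2.1 to these points and to the realizations of the rows with $\zeta\in M$. We obtain maps $a_{tl}:M\to K_t$ and $b_{ti}:M\to K_t^*$ with

$$\tfrac12\|gv_i-\zeta w_l\|^2=\sum_t\langle b_{ti}(\zeta),a_{tl}(g)\rangle\qquad\forall i,l,\quad\forall g,\zeta\in M.\tag{8}$$

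All these maps are $C^2$ on a dense open set $M_0\subset M$.

We need points of $M_0$ at which all $mk$ slacks (8) vanish. Take a bilinear map $*:\mathbb R^p\times\mathbb R^p\to\mathbb R^q$ with $\|v*w\|=\|v\|\,\|w\|$. For Theorem 3.1 we use multiplication of complex numbers, with $q=2$. For Theorem 3.2 we use the tensor product, with $q=p^2$. Given an isometric embedding $T:\mathbb R^q\to\mathbb R^r$, define $g_l,\zeta_i\in M$ by

$$g_lv=T(v*w_l),\qquad\zeta_iw=T(v_i*w).$$

Then

$$g_lv_i=\zeta_iw_l=:\theta_{il}\qquad\text{for all }i,l.$$

The maps $T\mapsto g_l$ and $T\mapsto\zeta_i$ commute with the transitive actions of the orthogonal group of $\mathbb R^r$, so they are continuous and open. The preimages of $M_0$ are therefore dense and open. We fix $T$ so that all $g_l$ and $\zeta_i$ lie in $M_0$.

Write $\bar a_{tl}$ and $Da_{tl}$ for the value and the derivative of $a_{tl}$ at $g_l$. Define $\bar b_{ti}$ and $Db_{ti}$ likewise at $\zeta_i$. Each term of (8) attains its minimum, zero, at $(g_l,\zeta_i)$. Consequently, for all $t,i,l$ and all tangent vectors $\dot g,\dot\zeta$,

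$$\langle\bar b_{ti},\bar a_{tl}\rangle=\langle\bar b_{ti},Da_{tl}\dot g\rangle=\langle Db_{ti}\dot\zeta,\bar a_{tl}\rangle=0.\tag{9}$$

Second derivatives give two further statements.

(I) *There are positive semidefinite operators $C_{til}$ on the $(r-1)$-dimensional space $\theta_{il}^\perp$ such that $\sum_tC_{til}=I$ and*

$$\langle Db_{ti}\dot\zeta,Da_{tl}\dot g\rangle=-(\dot\zeta w_l)^{\mathrm T}C_{til}(\dot gv_i).\tag{10}$$

To see this, note that $\dot g\mapsto\dot gv_i$ and $\dot\zeta\mapsto\dot\zeta w_l$ map the tangent spaces onto $\theta_{il}^\perp$. The Hessian of the left-hand side of (8) at $(g_l,\zeta_i)$ is $\|\delta\|^2$, where $\delta=\dot gv_i-\dot\zeta w_l$. The Hessians of the terms on the right are positive semidefinite and add up to this form. Each therefore vanishes on its kernel and can be written as $\delta^{\mathrm T}C_{til}\delta$. Taking the mixed part gives (10).

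Now collect all rows and ellipsoids in the bilinear form

$$\Phi_t\big((\dot\zeta_i)_i,(\dot g_l)_l\big)=\Big\langle\sum_iDb_{ti}\dot\zeta_i,\ \sum_lDa_{tl}\dot g_l\Big\rangle.$$

(II) *If $C_{til}\ne0$, then $\bar a_{tl}\ne0$, $\bar b_{ti}\ne0$, $K_t\neq\mathbb R_+$, and*

$$\operatorname{rank}C_{til}\le\operatorname{rank}\Phi_t\le\kappa_t-2.$$

Indeed, a differentiable map from a manifold into a closed pointed cone has zero derivative wherever it vanishes. So (10) gives $\bar a_{tl}\ne0$ and $\bar b_{ti}\ne0$. By pointedness, $A=\sum_{l'}\bar a_{tl'}$ and $B=\sum_{i'}\bar b_{ti'}$ are nonzero. They are orthogonal by (9), which excludes $K_t=\mathbb R_+$.

By (9) again, $\Phi_t$ factors through the inner product on $A^\perp\times B^\perp$. These spaces have dimension $\kappa_t-1$, and the nonzero vector $A\in B^\perp$ lies in the kernel of the pairing. This proves the second inequality. The first follows from (10).

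### 3.3. Proof of Theorem 3.1

We claim that for each Lorentz cone $K_t$ at most one of the operators $C_{til}$ is nonzero.

Suppose that $C_{til}\ne0$ and $C_{ti'l'}\ne0$ for two different pairs. Identity (8) is symmetric in rows and ellipsoids, and the cone is self-dual, so we may assume $i\ne i'$. By (II), the vectors $\bar a_{tl}$, $\bar b_{ti}$ and $\bar b_{ti'}$ are nonzero.

For unit vectors $\theta$ near $\theta_{il}$, choose $\zeta(\theta)\in M$ smoothly with $\zeta(\theta)w_l=\theta$ and $\zeta(\theta_{il})=\zeta_i$. For $g$ near $g_l$, the vectors $a_{tl}(g)$ and $b_{ti}(\zeta(gv_i))$ are nonzero, and they are orthogonal by (8). By (5), $a_{tl}(g)=\alpha(g)(1,e(g))$, where $e(g)$ depends only on $gv_i$. The same argument applies to row $i'$, because the slack of the pair $(i',l)$ also vanishes at our configuration. Thus

$$e(g)=\varphi(gv_i)=\psi(gv_{i'})\tag{11}$$

near $g_l$, with differentiable maps $\varphi$ and $\psi$.

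Put $c=v_i^{\mathrm T}v_{i'}$, so that $|c|<1$. Since $p=2$, the map $g\mapsto(gv_i,gv_{i'})$ identifies $M$ with the set of pairs of unit vectors having inner product $c$. Let $\theta'$ be a unit vector close to $\theta_{i'l}$ with $\theta_{il}^{\mathrm T}\theta'=c$. By (11), $\varphi$ is constant on the unit vectors $\theta$ near $\theta_{il}$ that satisfy $\theta^{\mathrm T}\theta'=c$. Hence $D\varphi(\theta_{il})$ vanishes on the hyperplane $\{\theta_{il},\theta'\}^\perp$ of $\theta_{il}^\perp$.

The admissible $\theta'$ fill an open piece of a sphere of dimension $r-2\ge1$. Two nearby distinct choices give distinct hyperplanes, which together span $\theta_{il}^\perp$. Therefore $D\varphi(\theta_{il})=0$, and the range of $Da_{tl}$ lies on the line through $\bar a_{tl}$. Now (9) and (10) give $C_{til}=0$. This contradiction proves the claim.

The $mk$ sets $\{t\mid C_{til}\ne0\}$ are thus disjoint. By (I) and (II), each is nonempty, consists of Lorentz cones, and has weight at least $\sum_t\operatorname{rank}C_{til}\ge r-1$. □

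### 3.4. Proof of Theorem 3.2

A general cone may contribute to several pairs $(i,l)$. We show that the ranks of its contributions add up.

Let $E$ be the orthogonal complement of the range of $T$. It has dimension $r-p^2$ and lies in every $\theta_{il}^\perp$. For $y\in E$ and $\gamma\in\mathbb R^p$, the matrix $y\gamma^{\mathrm T}$ is tangent to $M$ at each $g_l$ and each $\zeta_i$. Let $C'_{til}$ be the restriction to $E$ of the quadratic form of $C_{til}$.

Fix $t$ for which the set $S=\{(i,l)\mid C'_{til}\ne0\}$ is nonempty. By (II), $\operatorname{rank}\Phi_t\le\kappa_t-2<p$.

First, fewer than $p$ pairs in $S$ have the same index $l$. Otherwise take $p$ such pairs $(i,l)$, let $(\gamma_i)$ be the basis dual to the corresponding vectors $v_i$, and choose $y_i\in E$ with $y_i^{\mathrm T}C_{til}y_i>0$. Evaluate $\Phi_t$ on $\dot\zeta_i=y_iw_l^{\mathrm T}$ and $\dot g_l=y_{i'}\gamma_{i'}^{\mathrm T}$, all other components being zero. By (10), these values form a nonsingular diagonal $p\times p$ matrix indexed by $i,i'$, which is impossible. Symmetrically, fewer than $p$ pairs in $S$ have the same index $i$.

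For each $(i,l)\in S$ we can therefore choose $\gamma_{il},\eta_{il}\in\mathbb R^p$ with

$$\gamma_{il}^{\mathrm T}v_{i'}=\delta_{ii'}\quad\text{whenever }(i',l)\in S,\qquad\eta_{il}^{\mathrm T}w_{l'}=\delta_{ll'}\quad\text{whenever }(i,l')\in S,$$

where $\delta$ is the Kronecker symbol. Take $(i,l),(i',l')\in S$ and $y,y'\in E$. The value of $\Phi_t$ on $\dot\zeta_i=y\eta_{il}^{\mathrm T}$ and $\dot g_{l'}=y'\gamma_{i'l'}^{\mathrm T}$ is

$$-(\eta_{il}^{\mathrm T}w_{l'})\,(\gamma_{i'l'}^{\mathrm T}v_i)\;y^{\mathrm T}C_{til'}\,y'.$$

If this is nonzero, the last factor shows that $(i,l')\in S$. The first two factors then force $l'=l$ and $i'=i$.

On these arguments $\Phi_t$ is thus block diagonal with blocks $-C'_{til}$, and

$$\sum_{i,l}\operatorname{rank}C'_{til}\le\kappa_t-2.$$

Sum over $t$. By (I), $\sum_t\operatorname{rank}C'_{til}\ge\dim E$ for each of the $mk$ pairs, which gives the bound on $W$. Each cone has weight at most $p-1$, which gives the bound on $N$. □

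**Remark 3.1.** The assumption $k\ge p$ served only to make $Z$ bounded. The set $\{Y\in\mathbb R^{r\times2}\mid\|Yv_i\|\le1,\ i=1,\dots,m\}$ is the robust feasible set of $m$ rows perturbed within a single ball. Its points $Y=g\in M$ give identity (8) with $k=1$. For $r\ge3$ it therefore requires $m$ Lorentz cones and weight $m(r-1)$. So the single-ellipsoid formula [4, (16)] is also optimal in the worst case, already with six variables.

**Remark 3.2.** Some restriction on $\kappa_t$ is necessary in Theorem 3.2. If $z_1^{\mathrm T},\dots,z_r^{\mathrm T}$ are the rows of $\zeta$, then $Z$ is described by

$$Y_j\succeq z_jz_j^{\mathrm T},\quad j=1,\dots,r,\qquad\sum_jw_l^{\mathrm T}Y_jw_l\le1,\quad l=1,\dots,k.$$

Dualization as in [4, Remark 4.1] represents $G$ by linear constraints and $mr$ matrix inequalities of order $p+1$, whatever $k$ is. For $p=2$, blocks of order three thus remove the factor $k$ from the number of cones, although Lorentz cones of arbitrary dimension cannot.

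## 4. Generic ellipsoids

The programs of Section 3 use cylinders in a special position. To address (B), consider nondegenerate ellipsoids in $\mathbb R^d$ given by

$$q_{il}(\zeta)=\tfrac12\zeta^{\mathrm T}A_{il}\zeta+c_{il}^{\mathrm T}\zeta+c^0_{il}\le0,\qquad A_{il}\succ0.$$

Let $Z_i=\{\zeta\mid q_{il}(\zeta)\le0,\ l=1,\dots,k\}$. We study the constraint-wise uncertain system

$$G=\{(h,s)\in\mathbb R^d\times\mathbb R^m\mid\zeta^{\mathrm T}h\le s_i\quad\forall\zeta\in Z_i,\ i=1,\dots,m\}.\tag{12}$$

A lower bound needs an assumption that excludes redundant ellipsoids. Call $h$ *regular* if for every $i$ there is a point $u_i$ at which all $q_{il}$ vanish, the $k$ gradients $n_{il}=\nabla q_{il}(u_i)$ are linearly independent, and

$$h=\sum_l\lambda_{il}n_{il}\qquad\text{with all }\lambda_{il}>0.\tag{13}$$

Then $u_i$ is the unique worst-case perturbation of row $i$, and all $k$ ellipsoids are active at it. Let $\mathcal D$ be the set of data $(q_{il})$ that admit a regular $h$.

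**Theorem 4.1.** *Let $m\ge1$ and $2\le k<d$. The set $\mathcal D$ is open and nonempty. For Lebesgue almost all data in $\mathcal D$, the least weight $W^*$ of a conic quadratic representation of* (12) *satisfies*

$$\frac{m(k-1)(d-k)^2}{2d}\ \le\ W^*\ \le\ m\Big\lceil\frac k2\Big\rceil d.\tag{14}$$

The proof is given in the Appendix.

The standard reformulation of (12) has weight $mk(d-1)$. For the data covered by the theorem, it is within a factor 16 of the optimum whenever $k\le d/2$. If $k\to\infty$ and $k/d\to0$, then

$$W^*=\big(\tfrac12+o(1)\big)\,mkd$$

uniformly in $m$. In this range half of the weight can be saved, and asymptotically no more.

**Remark 4.1.** Growth proportional to $k$ cannot be expected of generic ellipsoids for all $k$. If the matrices $A_{il}$ are diagonally dominant, their quadratic forms are nonnegative combinations of the $d^2$ squares $\zeta_j^2$ and $(\zeta_j\pm\zeta_{j'})^2$, $j<j'$. When the sets $Z_i$ have interior points, the argument for the upper bound below then gives $W^*\le md^2$ for every $k$.

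## Appendix. Proof of Theorem 4.1

*Parameters.* The implicit function theorem applies to the equations $q_{il}(u_i)=0$ and (13), since the gradients are independent and $\sum_l\lambda_{il}A_{il}\succ0$. So the pairs (data, regular $h$) form an open set, on which $u_i$ and $\lambda_{il}$ are smooth and semialgebraic.

These pairs are parametrized by

$$\pi=\big(h;\ u_i,\ \lambda_{il},\ n_{i1},\dots,n_{i,k-1},\ A_{il}\big).$$

Here $n_{ik}$ is recovered from (13), and

$$q_{il}(\zeta)=n_{il}^{\mathrm T}(\zeta-u_i)+\tfrac12(\zeta-u_i)^{\mathrm T}A_{il}(\zeta-u_i).\tag{15}$$

The parameter $\pi$ runs over a nonempty open subset of a Euclidean space. In particular, $\mathcal D$ is open and nonempty. Apart from the matrices $A_{il}$, each row contributes $k(d+1)$ coordinates both to $\pi$ and to the data. The smooth map $\pi\mapsto(\text{data},h)$ thus acts between spaces of equal dimension, and it takes null sets to null sets.

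*The upper bound.* We use simultaneous diagonalization, a device applied to conic reformulations in [3]. Divide the ellipsoids of a row into $\lceil k/2\rceil$ groups of at most two. The quadratic parts in one group are nonnegative combinations of the squares of the same $d$ linear forms $f_j$. After introducing variables $y_j\ge f_j(\zeta)^2$, the inequalities of the group become linear in $(\zeta,y)$.

This describes $Z_i$ with $\lceil k/2\rceil d$ three-dimensional Lorentz cones. The description is strictly feasible, because independence of the $n_{il}$ yields a point at which all $q_{il}$ are negative. Conic duality then represents row $i$ of (12) with the same cones.

*The lower bound.* We extract from a representation a simultaneous decomposition of $mk$ quadratic forms into squares, and then count parameters. The reduction is analogous to Strassen's treatment of the multiplicative complexity of quadratic forms [17].

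For a regular $h$, let $V_i$ be the span of $n_{i1},\dots,n_{ik}$, and let $\bar A_{il}$ be the compression of $A_{il}$ to $V_i^\perp$. Differentiating $q_{il}(u_i)=0$ and (13) with respect to $h$ shows that $H_i=Du_i(h)$ vanishes on $V_i$ and equals $(\sum_l\lambda_{il}\bar A_{il})^{-1}$ on $V_i^\perp$. Put

$$B_{il}(\xi)=(H_i\xi)^{\mathrm T}A_{il}(H_i\xi),\qquad\xi\in\mathbb R^d.$$

A *decomposition of length $R$* is a list of $R$ nonzero linear forms such that every $B_{il}$ is a linear combination of the squares of those forms in the list that vanish on $V_i$.

(III) *If* (12) *has a conic quadratic representation of weight $W$ and the data lie in $\mathcal D$, then a decomposition of length at most $W$ exists at every point of some nonempty open set of regular $h$.*

Apply Proposition 2.1, for regular $h$ and $h'$, to the points $x(h)=(h,(u_i(h)^{\mathrm T}h)_i)$ and to the affine functions $(h,s)\mapsto s_i-u_i(h')^{\mathrm T}h$. Choose a nonempty open set $O$ on which each of the resulting maps $a_t,b_{ti}$ is $C^2$ and is either identically zero or nowhere zero.

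Let $J_i$ be the set of $t$ for which both $a_t$ and $b_{ti}$ are nonzero on $O$. The slack vanishes when $h=h'$. So every $K_t$ with $t\in J_i$ is a Lorentz cone, and (5) gives $a_t=\alpha_t(1,e_t)$ and $b_{ti}=\beta_{ti}(1,-e_t)$ on $O$. Identity (4) becomes

$$(u_i(h)-u_i(h'))^{\mathrm T}h=\tfrac12\sum_{t\in J_i}\alpha_t(h)\beta_{ti}(h')\,\|e_t(h)-e_t(h')\|^2,\qquad h,h'\in O.\tag{16}$$

Fix $h_0\in O$ and a row $i$. From here on $u_i,n_{il},\lambda_{il},V_i$ and $B_{il}$ refer to $h_0$. Take $h=\sum_l\mu_ln_{il}$ with $\mu$ close to $(\lambda_{il})_l$. Then $u_i(h)=u_i$. Setting $h'=h_0$ in (16) gives $e_t(h)=e_t(h_0)$ for all $t\in J_i$. Hence $De_t(h_0)$ vanishes on $V_i$ for these $t$.

Next, $u'=u_i(h')$ satisfies $q_{il}(u')=0$ for all $l$. By (15), the left-hand side of (16) equals

$$\tfrac12\sum_l\mu_l\,(u'-u_i)^{\mathrm T}A_{il}(u'-u_i).$$

Put $h'=h_0+\varepsilon\xi$, divide (16) by $\varepsilon^2/2$, and let $\varepsilon\to0$. We get

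$$\sum_l\mu_lB_{il}(\xi)=\sum_{t\in J_i}\alpha_t(h)\beta_{ti}(h_0)\,\|De_t(h_0)\xi\|^2.$$

Since $\mu$ ranges over an open set, each $B_{il}$ is a linear combination of the forms $\|De_t(h_0)\xi\|^2$, $t\in J_i$.

The map $e_t$ takes values in a sphere of dimension $\kappa_t-2$. Therefore $\|De_t(h_0)\xi\|^2$ is a sum of at most $\kappa_t-2$ squares of linear forms. These forms can be chosen independently of $i$, and they vanish on $V_i$ whenever $t\in J_i$. This proves (III).

(IV) *For almost all $\pi$, every decomposition has length at least*

$$R_0=\frac{m(k-1)(d-k)(d-k+1)}{2(d-2)}.$$

Fix all components of $\pi$ except the matrices $A_{il}$. The space $V_i$ is spanned by $h$ and $k-1$ free vectors. So, outside a null set of choices, the sum of any $j\ge1$ of the spaces $V_i$ has dimension $\min\{d,\,1+j(k-1)\}$.

Consider one form of a decomposition, and suppose that it vanishes on exactly $j\ge1$ of the spaces $V_i$. Forms with $j=0$ are never used. Since the form is nonzero, $j(k-1)\le d-2$. Once the set of these $j$ rows is specified, the form has $d-2-j(k-1)$ free parameters up to scale. Its square enters the $B_{il}$ with $jk$ coefficients. The number of parameters associated with it is therefore

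$$d-2+j\ \le\ \frac{(d-2)k}{k-1}.$$

There are finitely many choices of the sets of rows. Thus the arrays $(B_{il})$ having a decomposition of length $R$ form a semialgebraic set of dimension at most $R(d-2)k/(k-1)$. The space of all arrays of forms on the spaces $V_i^\perp$ has dimension $mk(d-k)(d-k+1)/2$. For $R<R_0$, the decomposable arrays are therefore a null set.

As operators on $V_i^\perp$, we have $B_{il}=H_i\bar A_{il}H_i$ and $\sum_l\lambda_{il}B_{il}=H_i$. So the smooth map $(\bar A_{il})\mapsto(B_{il})$ on positive definite arrays is its own inverse, and it preserves null sets. The compression $A_{il}\mapsto\bar A_{il}$ is a linear surjection. Hence the exceptional matrices $(A_{il})$ form a null set. The set of exceptional $\pi$ is semialgebraic, and Fubini's theorem gives (IV).

The exceptional $\pi$ correspond to a null set of pairs (data, $h$). By Fubini's theorem again, for almost all data the conclusion of (IV) holds at almost every regular $h$. For such data and any conic quadratic representation, it holds at some point of the open set in (III). Consequently

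$$W\ \ge\ R_0\ \ge\ \frac{m(k-1)(d-k)^2}{2d}.\qquad\square$$

## References

[1] G. Averkov, Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization, SIAM J. Appl. Algebra Geom. 3 (2019) 128–151.

[2] G. Averkov, V. Kaibel, S. Weltge, Maximum semidefinite and linear extension complexity of families of polytopes, Math. Program. 167 (2018) 381–394.

[3] A. Ben-Tal, D. den Hertog, Hidden conic quadratic representation of some nonconvex quadratic optimization problems, Math. Program. 143 (2014) 1–29.

[4] A. Ben-Tal, A. Nemirovski, Robust solutions of uncertain linear programs, Oper. Res. Lett. 25 (1999) 1–13.

[5] A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, Math. Oper. Res. 26 (2001) 193–205.

[6] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[7] H. Fawzi, On representing the positive semidefinite cone using the second-order cone, Math. Program. 175 (2019) 109–118.

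[8] H. Fawzi, J. Gouveia, P.A. Parrilo, R.Z. Robinson, R.R. Thomas, Positive semidefinite rank, Math. Program. 153 (2015) 133–177.

[9] H. Fawzi, P.A. Parrilo, Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity, arXiv:1311.2571, 2013.

[10] H. Fawzi, M. Safey El Din, A lower bound on the positive semidefinite rank of convex bodies, SIAM J. Appl. Algebra Geom. 2 (2018) 126–139.

[11] S. Fiorini, T. Rothvoß, H.R. Tiwary, Extended formulations for polygons, Discrete Comput. Geom. 48 (2012) 658–668.

[12] J. Gouveia, P.A. Parrilo, R.R. Thomas, Lifts of convex sets and cone factorizations, Math. Oper. Res. 38 (2013) 248–264.

[13] M. Liu, Unbounded savings in the extension complexity of Cartesian products, arXiv:2611.33631, 2026.

[14] J. Saunderson, Limitations on the expressive power of convex cones without long chains of faces, SIAM J. Optim. 30 (2020) 1033–1047.

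[15] C. Scheiderer, Spectrahedral shadows, SIAM J. Appl. Algebra Geom. 2 (2018) 26–44.

[16] Y. Shitov, Sublinear extensions of polygons, arXiv:1412.0728, 2014.

[17] V. Strassen, Vermeidung von Divisionen, J. Reine Angew. Math. 264 (1973) 184–202.

[18] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991) 441–466.
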